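\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\nul}{null}
\DeclareMathOperator{\spn}{span}

\title{A short proof of finite monotone convergence for the piecewise linear systems of obstacle problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the piecewise linear system $\min\{0,x\}+T\max\{0,x\}=b$ of order $n$, where $T$ is either a nonsingular $M$-matrix or an irreducible singular one with left null vector $v>0$. Brugnano and Sestini proved that a Newton-type iteration, started from the empty index set, enlarges this set monotonically and finds an exact solution after at most $n$ nontrivial linear solves, provided that $v^Tb\le0$ in the singular case. They also determined when a solution exists and when it is unique. We give a short, self-contained proof of all these results. It rests on a rescaling that leaves the index sets unchanged and makes the iterates themselves nondecreasing. Monotonicity and uniqueness then follow, in one line each, from the same inequality.

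\medskip\noindent
\emph{Key words:} piecewise linear systems, $M$-matrices, comparison principle, finite termination, obstacle problems.
\end{abstract}

\section{Introduction}

Monotone discretizations of obstacle problems lead to linear complementarity problems whose matrix is an $M$-matrix (see \cite{Rod} for the continuous theory and \cite{CPS} for the discrete one). The matrix is nonsingular under Dirichlet conditions, and is typically singular under Neumann conditions. A natural way to solve such a problem is to guess the contact set, solve a linear system, and correct the guess from the signs of the result.

For nonsingular $M$-matrices this procedure has been analyzed many times. It goes back to Chandrasekaran \cite{Chan}, and it reappears as an active set strategy \cite{HIK,KKT} and as Howard's policy iteration \cite{BMZ,RW}. The usual proofs that the number of steps is linear in the dimension have several stages. One shows that the approximate solutions increase, then that they stay above the obstacle, and finally that a released index is never constrained again (see, e.g., \cite[Theorem 2.2 and Corollary 2.3]{RW}).

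A more direct argument is available for some related equations in which the nonlinear term acts diagonally, since there the vector whose signs are tested is itself monotone. Examples are the piecewise linear systems (PLS) of Brugnano and Casulli \cite{BC} and the absolute value equations studied in \cite{Tang,Guo}. These papers also treat singular matrices.

Brugnano and Sestini \cite{BS} wrote the discrete obstacle problem as a PLS, and proved finite monotone convergence in both the nonsingular and the singular case, together with a complete description of solvability. Their iterates need not be monotone, so they work with truncated iterates. This calls for a second family of matrices, and for a lemma that transfers monotonicity to the index sets. Uniqueness is obtained separately, from a secant matrix constructed by cases. The $M$-matrix lemma on which both parts depend is stated without proof.

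In this paper we show that the lack of monotonicity is only a matter of scaling. The PLS reads $x=b+(I-T)\max\{0,x\}$, and only the diagonal of $I-T$ can be negative. Dividing $T$ by a large constant removes this obstruction and changes no sign in the iteration. The direct argument then applies, and it gives uniqueness as well. We also prove the required matrix lemma, in a few lines. No result on $M$-matrices or complementarity problems is quoted in the proofs, and the Perron--Frobenius theorem is not used.

The individual ingredients are known. The comparison of consecutive iterates is the classical monotonicity argument for Newton's method \cite[Section 13.3]{OR} and for policy iteration \cite{How}. Equations like our rescaled one occur in optimal stopping and in the clearing model of Eisenberg and Noe \cite{EN}, whose algorithm is monotone for the same reason. The invariance under scaling corresponds to the fact that the parameter of the active set method is irrelevant after the first step (see, e.g., \cite[Section 3.1]{PH}). The use of the left null vector in Theorems~\ref{defined} and~\ref{solv} is taken from \cite{BC,BS}. What we add is the use of the scaling to reduce the results of \cite{BS} to a single comparison. We are not aware of an earlier proof of them along these lines.

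Section~\ref{sec:obst} states the problem and the hypotheses, and Section~\ref{sec:pls} rescales it. Section~\ref{sec:newton} contains the main results and their proofs. The parabolic problem is covered in Section~\ref{sec:par}. Two examples and some closing comments follow in Sections~\ref{sec:ex} and~\ref{sec:end}.

\section{The discrete obstacle problem}\label{sec:obst}

Inequalities and absolute values are understood componentwise. We write $x^+=\max\{0,x\}$ and $x^-=\min\{0,x\}$, so that $x=x^++x^-$. From now on, an \emph{$M$-matrix} is a matrix $sI-C$ with $C\ge O$ and $\rho(C)<s$. Given $T\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, the system to be solved is
\begin{equation}\label{sys}
x^-+Tx^+=b .
\end{equation}
If $x$ solves it, then $Tx^+-b=-x^-$. Hence $y=x^+$ solves the discrete obstacle problem
\[
y\ge0,\qquad Ty\ge b,\qquad y^T(Ty-b)=0 .
\]

Throughout the paper, $T$ satisfies one of the two hypotheses of \cite{BS}:
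\begin{description}
\item[T1:] $T$ is an $M$-matrix;
\item[T2:] $\nul(T^T)=\spn(v)$ and $\nul(T)=\spn(w)$ for some $v,w>0$, and $T+D$ is an $M$-matrix for every nonzero diagonal $D\ge O$.
\end{description}
Hypothesis T2 describes the irreducible singular $M$-matrices \cite[Lemma 2 and Proposition 12]{Guo}, but we shall not need this fact. Nor shall we use the irreducibility of $T$, which is assumed in \cite{BS}.

\section{Rescaling the PLS}\label{sec:pls}

In what follows, $P$ denotes a diagonal matrix with diagonal entries in $\{0,1\}$. Let $P(x)$ be the one whose $i$th diagonal entry is $1$ exactly when $x_i\ge0$. Then $P(x)x=x^+$, and (\ref{sys}) is the PLS
\[
A_{P(x)}\,x=b,\qquad\text{where}\quad A_P=I-P+TP .
\]

Under either hypothesis the off-diagonal entries of $T$ are nonpositive (under T2, take $D=I$). We can therefore fix $\alpha>0$ such that
\[
B=I-T/\alpha\ \ge\ O .
\]
Under T1 we take for $\alpha$ the number $s$ in the definition of an $M$-matrix, so that $\rho(B)<1$. Put
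\[
M_P=I-BP,\qquad S_P=I-P+\alpha P .
\]
Thus $M_P$ is what $A_P$ becomes when $T$ is replaced by $T/\alpha$.

\begin{lem}\label{scale}
One has $A_P=M_PS_P$. Consequently, the map $x\mapsto z=x^-+\alpha x^+$ is a bijection from the solutions of (\ref{sys}) onto those of
\begin{equation}\label{sysz}
M_{P(z)}\,z=b .
\end{equation}
\end{lem}

\begin{proof}
Since $P^2=P$, we have $M_PS_P=I-P+\alpha(I-B)P=A_P$. The map is a bijection of $\mathbb R^n$ with $z=S_{P(x)}x$ and $P(z)=P(x)$. Hence $M_{P(z)}z=A_{P(x)}x$.
\end{proof}

The purpose of the scaling is the following inequality. Since $Pz\le z^+=P(z)z$ and $B\ge O$,
\begin{equation}\label{key}
M_{P(z)}\,z\ \le\ M_P\,z\qquad\text{for all $z$ and all $P$.}
\end{equation}
Under T2 we also have $v^TB=v^T$, and so
\begin{equation}\label{bal}
v^TM_P=v^T(I-P).
\end{equation}

\section{The Newton-type iteration}\label{sec:newton}

We need one preliminary result, a comparison principle. Call $P$ \emph{admissible} if T1 holds, or if T2 holds and $P\ne I$.

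\begin{lem}\label{comp}
If $P$ is admissible, then $M_Pd\le0$ implies $d\le0$. Moreover, $M_P$ and $A_P$ are nonsingular, and $A_P$ is an $M$-matrix.
\end{lem}

\begin{proof}
Let $u=d^+$. We have $d\le BPd\le BPu$ and $BPu\ge0$, so $u\le BPu$.

Under T1 this gives $0\le u\le Bu\le\dots\le B^ju\to0$, so $u=0$.

Under T2, (\ref{bal}) gives $0\ge v^TM_Pu=v^T(I-P)u\ge0$. As $v>0$, both $M_Pu$ and $(I-P)u$ vanish. Thus $u=BPu=Bu$, that is, $Tu=0$. So $u$ is a multiple of $w>0$. But $u=Pu$ has a zero entry, and again $u=0$.

This proves the implication, which also holds for $A_P=M_PS_P$. Applying it to $\pm d$ shows that both matrices are nonsingular. Finally, write $A_P=sI-C$ with $s>0$ and $C\ge O$. If $Cy=\lambda y$ with $|\lambda|\ge s$, then $s|y|\le C|y|$. This says that $A_P|y|\le0$, so $y=0$. Hence $\rho(C)<s$.
\end{proof}

The iteration of \cite{BS} starts from $P^0=O$. Its step $k=0,1,\dots$ computes
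\begin{equation}\label{iter}
A_{P^k}\,x^{k+1}=b,\qquad P^{k+1}=P(x^{k+1}),
\end{equation}
and it stops at the first $k$ for which
\begin{equation}\label{stop}
(P^{k+1}-P^k)\,x^{k+1}=0 .
\end{equation}
Step $0$ just sets $x^1=b$. We follow the iteration through the vectors
\[
z^{k+1}=S_{P^k}\,x^{k+1},
\]
which have the same signs and the same zero entries as $x^{k+1}$. By Lemma~\ref{scale},
\[
M_{P^k}\,z^{k+1}=b,\qquad P^{k+1}=P(z^{k+1}),
\]
and (\ref{stop}) is equivalent to $(P^{k+1}-P^k)z^{k+1}=0$.

The next four results contain, in order, Theorem~6, Theorem~8, Corollary~9 and Theorem~12 of \cite{BS} (numbered as in the arXiv version).

\begin{thm}\label{defined}
Assume T1, or T2 and $v^Tb\le0$. At every step $k$ that is reached, $P^k$ is admissible. Hence $A_{P^k}$ is an $M$-matrix, and (\ref{iter}) is well defined until it stops.
\end{thm}

\begin{proof}
The matrix $P^0$ is admissible. Suppose that $P^k$ is admissible and $P^{k+1}$ is not. Then T2 holds, $P^{k+1}=I$ and $z^{k+1}\ge0$. By (\ref{bal}), $v^T(I-P^k)z^{k+1}=v^Tb\le0$, which forces $(I-P^k)z^{k+1}=0$. So the iteration stops at step $k$.
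\end{proof}

\begin{thm}\label{mono}
Under the hypotheses of Theorem~\ref{defined}, the iteration satisfies
\[
z^1\le z^2\le\cdots,\qquad O=P^0\le P^1\le\cdots,\qquad 0=P^0x^1\le P^1x^2\le\cdots .
\]
\end{thm}

\begin{proof}
For $k\ge1$ we have $P^k=P(z^k)$, so (\ref{key}) gives
\begin{equation}\label{line1}
M_{P^k}\,z^k\ \le\ M_{P^{k-1}}\,z^k\ =\ b\ =\ M_{P^k}\,z^{k+1}.
\end{equation}
By Lemma~\ref{comp}, $z^k\le z^{k+1}$. It follows that $P^k\le P^{k+1}$ and that $P^{k-1}z^k\le P^kz^k\le P^kz^{k+1}$. Since $P^kz^{k+1}=\alpha P^kx^{k+1}$, this proves all three chains.
\end{proof}

\begin{cor}\label{finite}
Under the hypotheses of Theorem~\ref{defined}, the iteration stops at a step $K\le n$, and $K\le n-1$ under T2. The vector $x^*=x^{K+1}$ solves (\ref{sys}).
\end{cor}

\begin{proof}
If step $k$ is reached, then (\ref{stop}) has failed $k$ times, so the chain $P^0\le\dots\le P^k$ has $k$ strict increases. Thus $k\le\rank P^k\le n$, and $\rank P^k<n$ under T2 because $P^k$ is admissible. At the last step $P(x^*)x^*=P^Kx^*$, whence $A_{P(x^*)}x^*=A_{P^K}x^*=b$.
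\end{proof}

\begin{rem}
The first chain in Theorem~\ref{mono} does not depend on the choice $P^0=O$. With any admissible $P^0$, the same proofs give $z^1\le z^2\le\cdots$ and $P^1\le P^2\le\cdots$, and the bounds of Corollary~\ref{finite} increase by one.
\end{rem}

The same inequality (\ref{key}) settles uniqueness.

\begin{thm}\label{solv}
Under T1, system (\ref{sys}) has exactly one solution. Under T2, it has
\begin{itemize}
\item exactly one solution, if $v^Tb<0$;
\item exactly the solutions $x^*+tw$ with $t\ge0$, if $v^Tb=0$;
\item no solution, if $v^Tb>0$.
\end{itemize}
Here $x^*$ is the vector of Corollary~\ref{finite}.
\end{thm}

\begin{proof}
Existence, where claimed, is given by Corollary~\ref{finite}. Let $z$ and $y$ solve (\ref{sysz}). By (\ref{key}),
\begin{equation}\label{line2}
M_{P(z)}\,z\ =\ b\ =\ M_{P(y)}\,y\ \le\ M_{P(z)}\,y ,
\end{equation}
so $z\le y$ if $P(z)$ is admissible. By symmetry and Lemma~\ref{scale}, the solution of (\ref{sys}) is unique as soon as $P(x)$ is admissible for every solution $x$. This settles T1.

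Under T2, every solution of (\ref{sys}) satisfies $v^Tx^-=v^Tb$. This is impossible if $v^Tb>0$. If $v^Tb<0$, every solution has a negative entry, so $P(x)$ is admissible and the solution is unique.

If $v^Tb=0$, then $x^-=0$. The solutions are therefore the nonnegative solutions of $Tx=b$, that is, the nonnegative vectors $x^*+tw$. Moreover $z^{K+1}\ge0$, $P^K\ne I$, and $v^T(I-P^K)z^{K+1}=0$ by (\ref{bal}). So $z^{K+1}$ has a zero entry, and so does $x^*$. Hence $x^*+tw\ge0$ exactly when $t\ge0$.
\end{proof}

\begin{rem}
When $v^Tb=0$, the iteration thus returns the least solution. Guo \cite[Theorem 15]{Guo} proved the analogous fact for absolute value equations.
\end{rem}

\section{The parabolic case}\label{sec:par}

An implicit time step for the parabolic obstacle problem gives the system
\begin{equation}\label{par}
x+Tx^+=b ,
\end{equation}
for which \cite{BS} uses the iteration $(I+TP^k)x^{k+1}=b$, with the same start, update and stopping test as before.

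\begin{cor}
Under T1 or T2, and for every $b$, system (\ref{par}) has exactly one solution. The iteration is well defined, its matrices $P^k$ are nondecreasing, and it stops with this solution at a step $K\le n$.
\end{cor}

\begin{proof}
The system and the iteration are (\ref{sys}) and (\ref{iter}) for the matrix $I+T$, which satisfies T1 in both cases.
\end{proof}

\section{Two examples}\label{sec:ex}

The first example shows the effect of the scaling. Let
\[
T=\begin{pmatrix}2&-1\\-1&2\end{pmatrix},\qquad b=\begin{pmatrix}4\\-1\end{pmatrix},\qquad\alpha=2 .
\]
Then T1 holds, and the iteration runs as follows.
\[
\begin{array}{c|c|c|c}
k&P^k&(x^{k+1})^T&(z^{k+1})^T\\ \hline
0&O&(4,\,-1)&(4,\,-1)\\
1&\diag(1,0)&(2,\,1)&(4,\,1)\\
2&I&(7/3,\,2/3)&(14/3,\,4/3)
\end{array}
\]
Neither component of $x^k$ is monotone, while $z^k$ is nondecreasing. Here $K=2=n$.

For the singular case, let
\[
T=\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad b=\begin{pmatrix}1\\-1\end{pmatrix},\qquad v=w=\begin{pmatrix}1\\1\end{pmatrix},
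\]
so that $v^Tb=0$. One finds $x^1=(1,-1)^T$ and $x^2=(1,0)^T$. Now $P^2=I$ is not admissible, but (\ref{stop}) holds at $K=1=n-1$. The solutions are $(1+t,\,t)^T$ with $t\ge0$. Both bounds of Corollary~\ref{finite} are therefore attained for $n=2$.

\section{Conclusions}\label{sec:end}

Under T1, or T2 with $v^Tb\le0$, a positive scaling turns the iteration of Brugnano and Sestini into one whose iterates are nondecreasing. The index sets then grow simply because a nonnegative entry stays nonnegative, and no feasibility stage is needed. The two lines (\ref{line1}) and (\ref{line2}), both instances of (\ref{key}), replace the matrices $I-P+PT$, the transfer lemma and the secant construction of \cite{BS}. Only matrices $P$ with entries $0$ and $1$ occur, and the one fact needed about them, Lemma~\ref{comp}, is proved directly from the hypotheses.

\end{document}
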